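# Optimal delay for monitoring structural changes in high-dimensional linear models when the covariates may drift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how quickly a change in the coefficients of a high-dimensional linear model can be detected when the false alarm probability must be controlled however the covariates evolve. The errors are Gaussian with known variance. The delay is evaluated at independent standard Gaussian covariates, for a change of fixed size $\rho$ after $\nu$ observations. We show that every such procedure contains a confidence sequence whose local Gaussian width bounds the delay from below, and we give a cumulative sum of squared residuals with a matching threshold. For every compact star-shaped parameter set of radius at most $e^\nu$ whose critical estimation radius $r_\nu$ is $o(1/\log\nu)$, the minimax delay has order $\nu r_\nu^4/\rho^2$, up to an additive $O(\log\nu)$. For $q$-sparse coefficients in dimension $p$ it equals $(1+o(1))(q\log p)^2/(\nu\rho^2)$, provided that $\log q=o(\log p)$ and $\sqrt{\nu\log\nu}\ll q\log p\ll\nu/\log^2\nu$. This last formula holds even if false alarms are controlled only for nonrandom covariates.

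**KEYWORDS** Sequential changes; Linear regression model; High dimension; Covariate drift; Gaussian width

## 1. INTRODUCTION

A sequential monitoring procedure inspects observations as they arrive and raises an alarm once a model appears to have changed. Classical treatments include Page (1954) and Lorden (1971). For linear models, Chu, Stinchcombe, and White (1996) and Horváth et al. (2004) fit the coefficients on a historical sample and monitored later data over an unlimited horizon. When the probability of ever raising a false alarm is controlled, a delay logarithmic in the change time is in general unavoidable, even with known distributions; see, for example, Liu, Prinster, and Orabona (2026).

For high-dimensional data, Ciuperca (2015) monitored cumulative sums (CUSUMs) of adaptive LASSO residuals. Ratnasingam and Ning (2021) used residuals from the smoothly clipped absolute deviation (SCAD) estimator. They relied on its oracle property and allowed $O(m^c)$ relevant variables, where $m$ is the historical sample size and $c<1$. Their design conditions concern the historical sample only, and in their power study the covariates change distribution together with the coefficients. This raises a basic question. Residuals can grow because the coefficients have changed, or because new covariates point in a direction in which the old coefficients were poorly estimated. How long does it take to tell these explanations apart, and does a good sparse fit suffice for logarithmic delay?

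Several recent studies are related. Cho, Kley, and Li (2024) and Cho and Li (2025) obtained detection rates for retrospective changes in high-dimensional regression when the covariance of the covariates is constant in time. Moen (2025) converted retrospective tests into online procedures, and Bastian, Kutta, and Langer (2026) monitored a nonparametric regression function. Shekhar and Ramdas (2023) built change detectors from confidence sequences and bounded their delay from above through the diameter of the confidence sets. For fixed samples, Cai and Guo (2017) found that inference on a dense linear functional of a $q$-sparse vector becomes difficult once $q$ exceeds roughly the square root of the sample size; see Xie and Huang (2026) for general loadings. Lattimore (2023) proved lower bounds for confidence statements with adaptive covariates. We are not aware of an earlier determination of the optimal delay in high dimensions when the null hypothesis leaves the covariates unrestricted.

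In this article, we determine that delay for Gaussian errors of known variance, evaluating it at standard Gaussian covariates. There are three main results.

1. Monitoring and confidence estimation reduce to each other. A confidence set of Gaussian width $W$ and small radius gives a delay of about $W^2/\rho^2$, plus a logarithmic term. Conversely, every valid procedure produces a confidence set for which the reverse inequality holds locally, with the same constant.
2. For star-shaped parameter sets satisfying A2 and A3 below, the minimax delay has order $\nu r_\nu^4/\rho^2$, up to an additive $O(\log\nu)$. Here $r_\nu$ is the critical radius that governs least squares estimation. Logarithmic delay is therefore possible if and only if $r_\nu=O\{(\log\nu/\nu)^{1/4}\}$.
3. The minimax delay is $(1+o(1))d^2/(\nu\rho^2)$ when $\sqrt{\nu\log\nu}\ll d\ll\nu/\log^2\nu$. Here $d=q$ if the $q$ relevant variables are known, and $d=q\log p$ if they are unknown and $\log q=o(\log p)$. The first lower bound uses covariates that depend on past responses. The second needs only nonrandom covariates.

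Section 2 gives the model and assumptions. Section 3 presents the procedure and its converse. Section 4 gives the optimal delay, and Section 5 concludes. All proofs appear in the Appendix.

## 2. HIGH-DIMENSIONAL REGRESSION WITH ARBITRARY COVARIATES

We observe

$$Y_i=x_i^\top\beta_i+\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad i=1,2,\ldots\tag{2.1}$$

Let $\mathcal F_k$ be generated by the first $k$ pairs $(x_i,Y_i)$. A *design* specifies the conditional law of each $x_i$ given $\mathcal F_{i-1}$. This covers nonrandom sequences, shifts in the mean or covariance, and lagged responses. The prechange coefficient belongs to a known compact set $T\subset\mathbb R^p$.

Write $\|\cdot\|$ for the Euclidean or operator norm and $B(z,r)$ for a closed ball. The *Gaussian width* of a bounded set $A$ is

$$w(A)=E\sup_{u\in A}g^\top u,\qquad g\sim N(0,I_p).$$

It is translation invariant. A supremum over the empty set is $-\infty$. Put $f(r)=\sup_{\beta\in T}w(T\cap B(\beta,r))$.

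Limits are taken as the number $\nu$ of prechange observations tends to infinity, and $p$ and $T$ may vary with $\nu$. We assume A1 throughout, and A2 and A3 where stated.

**A1.** Each $\varepsilon_i$ is $N(0,1)$ and independent of $(\mathcal F_{i-1},x_i)$.

**A2.** $\{0\}\ne T\subset B(0,e^\nu)$, and $T$ is star-shaped: $\theta T\subset T$ for $0\le\theta\le1$.

Under A2, $\theta\{T\cap B(\beta,r)\}\subset T\cap B(\theta\beta,\theta r)$. Hence $f(r)/r$ is nonincreasing, while $f$ is nondecreasing. There is thus a unique *critical radius* $r_\nu>0$ with

$$f(r_\nu)=\sqrt\nu\,r_\nu^2.\tag{2.2}$$

This is the usual fixed point in error bounds for least squares over $T$.

**A3.** $r_\nu\log\nu\to0$.

A *confidence sequence* of level $1-\alpha$ consists of closed $\mathcal F_k$-measurable sets $C_k\subset T$ such that $P(\beta\in C_k\text{ for all }k)\ge1-\alpha$ for every design, whenever $\beta_i\equiv\beta\in T$.

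## 3. SEQUENTIAL CHANGE-POINT PROBLEM

The first $m\ge1$ observations form the historical sample. A procedure is a stopping time $\Lambda$ with values in $\{m+1,m+2,\ldots,\infty\}$. The null hypothesis is

$$H_0:\ \beta_i=\beta\in T\text{ for all }i,\text{ and the design is arbitrary.}\tag{3.1}$$

Fix $0<\alpha<1/2$. We call $\Lambda$ *valid* if $P(\Lambda<\infty)\le\alpha$ for every law in $H_0$. For a change time $\nu\ge m$, the alternative is

$$H_1:\ \beta_i=\beta+\delta\,1\{i>\nu\},\quad\beta\in T,\quad x_i\text{ i.i.d. }N(0,I_p),\tag{3.2}$$

with covariates independent of the errors. Its law is denoted by $P_{\beta,\delta}$. For fixed $\rho>0$, the *minimax delay* is

$$D=\min\Big\{n:\ \inf_{\beta\in T,\ \|\delta\|\ge\rho}P_{\beta,\delta}(\Lambda\le\nu+n)\ge\tfrac12\ \text{ for some valid }\Lambda\Big\}.\tag{3.3}$$

Define $D^{\rm fix}$ in the same way, requiring validity only for nonrandom designs. Then $D^{\rm fix}\le D$. No drift occurs under (3.2), so these quantities measure the cost of having to rule it out.

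### 3.1. Open-Ended Procedure

Let $(C_k)$ be a confidence sequence of level $1-\alpha/2$. Let $\hat\beta_k$ be any $\mathcal F_k$-measurable estimator, for example the SCAD estimator. For $k\ge m$ and $n\ge1$, set

$$\Gamma(k,n)=\sum_{i=k+1}^{k+n}(Y_i-x_i^\top\hat\beta_k)^2,\qquad R(k,n)=\sup_{b\in C_k}\sum_{i=k+1}^{k+n}\{x_i^\top(b-\hat\beta_k)\}^2.$$

The term $R(k,n)$ is the largest contribution that a plausible estimation error could make on the covariates actually observed. We stop at

$$\Lambda^*=\inf\Big\{k+n:\ \Big(1-\frac1j\Big)\Gamma(k,n)>n+R(k,n)+2j\log\frac{4k^2j^2}{\alpha}\ \text{ for some integer }j\ge2\Big\}.\tag{3.4}$$

In particular, an empty $C_k$ causes an alarm at time $k+1$.

**Theorem 3.1.** *The procedure $\Lambda^*$ is valid. Moreover, for $\rho>0$ and $0<\eta<1$ there is $K=K(\rho,\eta)$ with the following property. Under $H_1$, suppose that $n\ge K\log(\nu/\alpha)$, $\|\beta+\delta-\hat\beta_\nu\|\ge\rho$, $C_\nu\subset B(\hat\beta_\nu,r)$, and*

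$$w(C_\nu)\le\sqrt n\,\{(1-\eta)\rho-2r\}.\tag{3.5}$$

*Then $P_{\beta,\delta}(\Lambda^*>\nu+n\mid\mathcal F_\nu)\le2e^{-n/K}$.*

### 3.2. A Converse for Open- and Closed-Ended Procedures

The next theorem applies to every valid procedure, whether or not it uses residuals or an estimator. It includes closed-ended procedures, for which we set $\Lambda=\infty$ if the horizon is reached without an alarm.

**Theorem 3.2.** *Let $\Lambda$ be valid. There are $\mathcal F_k$-measurable lower semicontinuous functions $V_k:T\to[0,1]$ such that the following hold, where $C_k^\gamma=\{b\in T:V_k(b)\le\gamma\}$ and $0<\gamma\le1$.*

*(i) Under $H_0$, $EV_k(\beta)\le\alpha$ for each $k$, and $(C_k^\gamma)$ is a confidence sequence of level $1-\alpha/\gamma$.*

*(ii) Under $H_1$, let $n\ge3$ and $0<\eta\le1/2$. Suppose that some ball $B(z,r)$, $r>0$, satisfies*

$$w(C_\nu^\gamma\cap B(z,r))\ge\sqrt n\,\{(1+2\eta)\|\beta+\delta-z\|+40r\eta^{-1}\log n\}.\tag{3.6}$$

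*Then $P_{\beta,\delta}(\Lambda\le\nu+n\mid\mathcal F_\nu)\le\gamma+16e^{-\eta^2n/2}+3r/\sqrt n$.*

For balls near $\beta$ of radius $o(1/\log n)$, conditions (3.5) and (3.6) meet where the width equals $\sqrt n\,\|\delta\|$. The estimator needs only to be consistent, and the first-order delay is determined by the width of the confidence set.

## 4. OPTIMAL DETECTION DELAY

We first construct a confidence sequence for any $T$, using tests on nets in the manner of Birgé (1983). For $l\in\mathbb Z$, let $\mathcal N_l$ be a maximal $2^l$-separated subset of $T$, and let $M_l=\max_{b\in T}|\mathcal N_l\cap B(b,17\cdot2^l)|$. With $\mathrm{RSS}_k(b)=\sum_{i\le k}(Y_i-x_i^\top b)^2$, let $C_k^0$ consist of all $b\in T$ such that

$$\mathrm{RSS}_k(b)-\mathrm{RSS}_k(b')\le2\log\frac{16(1+l^2)M_l}{\alpha}\quad\text{whenever }l\in\mathbb Z,\ b'\in\mathcal N_l,\ \|b'-b\|<17\cdot2^l.\tag{4.1}$$

**Theorem 4.1.** *Under A1–A3, there are an absolute constant $C$ and a constant $K=K(\rho,\alpha)$ such that, for large $\nu$,*

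$$D\le C\,\frac{\nu r_\nu^4}{\rho^2}+K\log\nu.$$

*This is attained by (3.4) with $C_k=C_k^0$ and $\hat\beta_k\in C_k^0$. If also $\nu r_\nu^4\to\infty$, then, for large $\nu$,*

$$D\ge\frac{\nu r_\nu^4}{65\rho^2}.$$

The procedure uses only $T$, $m$, and $\alpha$. Standard width estimates give the following examples, each subject to A3.

| Parameter set | Order of $\nu r_\nu^4$ |
|---|---|
| $q$-sparse vectors in the unit ball of $\mathbb R^p$ | $\{q\log(ep/q)\}^2/\nu$ |
| $N\times N$ matrices of rank at most $l$ in the unit Frobenius ball | $(lN)^2/\nu$ |
| Unit $\ell_1$ ball of $\mathbb R^p$, $p\ge\nu$ | $\log p$ |

In the last example, a longer history improves estimation but leaves the order of the delay unchanged.

### 4.1. Exact Constants

Let $X$ and $Y$ contain the first $k$ observations. For a set $S$ of $q$ columns, put $G_S=X_S^\top X_S$ and $\lambda_k=k\log(k+1)$. Let $C_k^1$ consist of those $b\in C_k^0$ for which some $S\supset\operatorname{supp}(b)$, $|S|=q$, satisfies

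$$\|X_S^\top(Y-Xb)\|^2\le(\lambda_k+\|G_S\|)\Big\{\frac{\operatorname{tr}G_S}{\lambda_k}+2\log\frac{8k^2}{\alpha}\Big\}.\tag{4.2}$$

Thus we retain every submodel that the data do not reject, with coefficients close to its least squares fit.

**Theorem 4.2.** *Assume A1. Let $1\le L\le e^\nu$, and suppose that the quantity $d$ defined below satisfies*

$$d^2/(\nu\log\nu)\to\infty,\qquad d\log^2\nu/\nu\to0.$$

*(a) If $p=q$, $T=B(0,L)$, and $d=q$, then*

$$D=(1+o(1))\frac{q^2}{\nu\rho^2}.$$

*(b) If $T$ is the set of vectors in $B(0,L)$ with at most $q$ nonzero entries, $\log q=o(\log p)$, and $d=q\log p$, then both $D$ and $D^{\rm fix}$ equal*

$$(1+o(1))\frac{(q\log p)^2}{\nu\rho^2}.$$

*More precisely, fix $0<\eta<1$. At delay $(1+\eta)d^2/(\nu\rho^2)$, procedure (3.4) with $C_k=C_k^1$ and $\hat\beta_k\in C_k^1$ has worst-case power tending to one. At delay $(1-\eta)d^2/(\nu\rho^2)$, every valid procedure has worst-case power at most $\alpha+o(1)$.*

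**Remark 4.1.** The lower bounds in Theorems 4.1 and 4.2(a) hold for any single $\delta$ of norm $\rho$, even one announced in advance. Their proofs use drift only after time $\nu$. In the proof of Theorem 4.2(b), the whole design matrix is standard Gaussian. That bound therefore persists if validity is required only on a set of nonrandom designs whose Gaussian probability tends to one.

**Remark 4.2.** The proof of the lower bound in (a) applies to any $T$ containing a ball of fixed radius, with any center, in a $q$-dimensional coordinate subspace. An example is the set of vectors with a known support and all nonzero entries in $[1,2]$. Thus perfect variable selection does not give logarithmic delay for $q=\nu^c$, $1/2<c<1$, if the covariates may depend on past responses. This dependence matters for (a), because for nonrandom designs the recursive residuals of Brown, Durbin, and Evans (1975) have an exactly known null distribution.

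## 5. CONCLUSION

We have shown that a procedure protected against covariate drift must, in effect, construct a confidence set for the prechange coefficients. Under A1–A3, the Gaussian width of that set determines the delay, and estimation at about the rate $\nu^{-1/4}$ is necessary and sufficient for logarithmic delay. In the range covered by Theorem 4.2(b), the product of history length, delay, and squared change size is asymptotically $(q\log p)^2$. Closed-ended procedures have no first-order advantage there.

The results assume Gaussian errors of known variance and a fixed change size. A known nonsingular covariance in (3.2) can be handled by a linear transformation of $T$ in Theorem 4.1, but we have not determined the exact constants for correlated covariates. We also make no claim of computational efficiency, since (3.4) involves an optimization over the confidence set.

## APPENDIX: PROOFS OF THEOREMS

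We use the following standard facts; see Vershynin (2018) and, for (G3), Liaw et al. (2017). Here $\emptyset\ne A\subset B(0,r)$, $X$ is an $n\times p$ standard Gaussian matrix, and $C$ denotes an absolute constant.

- **(G1)** An $r$-Lipschitz function of a standard Gaussian vector exceeds its mean by $rt$ with probability at most $e^{-t^2/2}$. This applies to $\pm\sup_Ag^\top u$ and to $\sup_A\|Xu\|$. Consequently, if $A$ is a union of $N$ sets, one of them has width at least $w(A)-r\sqrt{2\log N}$.
- **(G2)** (Chevet) $E\sup_A\|Xu\|\le w(A)+r\sqrt n$.
- **(G3)** For $t\ge1$, $\sup_A\big|\|Xu\|-\sqrt n\|u\|\big|\le C\{w(A)+rt\}$ with probability at least $1-2e^{-t^2}$.
- **(G4)** (Sudakov) If $A$ contains $N$ points at mutual distances at least $s$, then $s\sqrt{\log N}\le Cw(A)$.

We also use Urysohn's inequality, which states that balls have the smallest Gaussian width among compact sets of a given volume.

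**Proof of Theorem 3.1.** Under $H_0$, fix $k$ and $j$. Put $\lambda=1/(2j)$ and $a_i=x_i^\top(\beta-\hat\beta_k)$. Since $Ee^{\lambda(a+\varepsilon_i)^2}=(1-2\lambda)^{-1/2}e^{\lambda a^2/(1-2\lambda)}$, the process

$$(1-2\lambda)^{n/2}\exp\Big\{\lambda\Gamma(k,n)-\frac{\lambda}{1-2\lambda}\sum_{i=k+1}^{k+n}a_i^2\Big\}$$

is a nonnegative martingale in $n$ with mean one. Apply Ville's inequality and $-(1-x)\log(1-x)\le x$. Except with probability $\alpha/(4k^2j^2)$, we have for all $n$

$$(1-1/j)\Gamma(k,n)\le n+\sum_{i=k+1}^{k+n}a_i^2+2j\log(4k^2j^2/\alpha).$$

These exceptional probabilities sum to less than $\alpha/2$. If $\beta\in C_k$, then $\sum a_i^2\le R(k,n)$. This proves validity.

Under $H_1$, condition on $\mathcal F_\nu$ and assume $C_\nu\ne\emptyset$, the other case being immediate. By (G1) and (G2), except with probability $e^{-n/2}$,

$$R(\nu,n)\le\{w(C_\nu)+2r\sqrt n\}^2\le(1-\eta)\rho^2n.$$

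Also, $\Gamma(\nu,n)$ is at least $1+\rho^2$ times a $\chi_n^2$ variable. Choose $j$ with $(1-1/j)^2(1+\rho^2)\ge1+\rho^2-\eta\rho^2/2$. The $\chi_n^2$ variable is at least $(1-1/j)n$ except with probability $e^{-n/(4j^2)}$. On these events,

$$(1-1/j)\Gamma(\nu,n)-n-R(\nu,n)\ge\eta\rho^2n/2.$$

For large enough $K$ this exceeds the last term in (3.4). □

For the converse we need the kernel of a Gaussian matrix to pass very close to any small set of large width. Gordon (1988) proved that it avoids sets of small width. Converses under convexity or duality assumptions appear in Stojnic (2013) and Amelunxen et al. (2014). Our sets need not be convex, so we prove the required version.

**Lemma A.1.** *Let $A\subset B(z,r)$, $r>0$, $n\ge3$, and $0<\eta\le1/2$. Suppose that*

$$w(A)\ge\sqrt n\,\{(1+2\eta)\|z\|+40r\eta^{-1}\log n\}.$$

*Then there is a nonrandom finite $A_0\subset A$ such that an $n\times p$ standard Gaussian matrix $X$ satisfies $\min_{A_0}\|Xu\|\le6r/\sqrt n$ with probability at least $1-16e^{-\eta^2n/2}$.*

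*Proof. Step 1.* Let $F\subset B(0,1)$ be finite, let $v\in\mathbb R^n$ satisfy $\|v\|\le w(F)$, and let $G$ be an $n\times p$ standard Gaussian matrix. We show that, with probability at least $1-10e^{-n/2}$,

$$F'=\{u\in F:\|Gu-v\|\le3\sqrt n\}\quad\text{satisfies}\quad w(F')\ge w(F)-\|v\|-3\sqrt n.\tag{A.1}$$

Rotate so that $v$ points along the first axis, and write $\|v\|=w(F)\cos\theta$ with $0\le\theta\le\pi/2$. Let $g$ be the first row of $G$ and let $g'$ be an independent standard Gaussian vector. The vectors $\xi=g\cos\theta+g'\sin\theta$ and $\zeta=-g\sin\theta+g'\cos\theta$ are independent and standard Gaussian.

Let $u^*$ maximize $\xi^\top u$ over $F$. It is independent of $\zeta$ and of the remaining rows $G_{-1}$. By (G1), except with probability $5e^{-n/2}$,

$$|\xi^\top u^*-w(F)|\le\sqrt n,\qquad|\zeta^\top u^*|\le\sqrt n,\qquad\|G_{-1}u^*\|\le2\sqrt n.$$

Then $\big|g^\top u^*-\|v\|\big|\le\sqrt{2n}$, so $u^*\in F'$. Moreover,

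$$g'^\top u^*\ge w(F)\sin\theta-\sqrt{2n}\ge w(F)-\|v\|-\sqrt{2n}.$$

By Markov's inequality, outside a set of matrices $G$ of probability $10e^{-n/2}$, the variable $\sup_{F'}g'^\top u$ reaches this level with conditional probability at least $1/2$. By (G1), its conditional mean is at most $\sqrt{2\log2}$ below that level. This gives (A.1).

*Step 2.* Scale so that $r=1$, and put $J=\lceil2\log n\rceil+1<4\log n$. Choose a finite $A_0\subset A$ with $w(A_0)\ge\sqrt n\{(1+2\eta)\|z\|+10J/\eta\}$. Write $z=\|z\|e$ with $\|e\|=1$. Each point of $A_0$ has the form $z+te+u$ with $|t|\le1$, $u\perp e$, and $\|u\|\le1$. Let $F_0$ be the set of these $u$, and keep one value $t(u)$ for each. Then $w(F_0)\ge w(A_0)-1$.

Condition on $Xe$. Its norm is at most $(1+\eta)\sqrt n$ except with probability $e^{-\eta^2n/2}$. On $e^\perp$, represent $X$ as $\sum_{j\le J}a_jG_j$, where the $G_j$ are independent standard Gaussian matrices, $a_j=a_1\eta^{j-1}$, and $\sum a_j^2=1$. Note that $1/a_1\le1+\eta^2$. Put

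$$E_j(u)=Xz+t(u)Xe+\sum_{i\le j}a_iG_iu.$$

We construct nonempty sets $F_j\subset F_0$, determined by $Xe,G_1,\ldots,G_j$, such that

$$\max_{u\in F_j}\|E_j(u)\|\le6a_j\sqrt n,\qquad w(F_j)\ge10(J-j)\sqrt n/\eta.\tag{A.2}$$

For $j=1$, apply (A.1) to $F_0$, $G_1$, and $v=-Xz/a_1$. Here $\|v\|\le(1+2\eta)\|z\|\sqrt n$. On the resulting set, $\|E_1(u)\|\le(3/2+3a_1)\sqrt n$, and (A.2) follows.

Given $F_j$ with $j<J$, cover $B(0,6a_j\sqrt n)\subset\mathbb R^n$ by at most $(5/\eta)^n$ balls of radius $3a_{j+1}\sqrt n$ centered in it. Partition $F_j$ according to the ball containing $E_j(u)$. By (G1), one part has width at least $w(F_j)-2\sqrt n/\eta$. Let $c$ be the center of its ball. Apply (A.1) to this part, $G_{j+1}$, and $v=-c/a_{j+1}$, for which $\|v\|\le6\sqrt n/\eta$. On the resulting set,

$$\|E_{j+1}(u)\|\le\|E_j(u)-c\|+a_{j+1}\|G_{j+1}u-v\|\le6a_{j+1}\sqrt n.$$

The total loss of width is at most $(8/\eta+3)\sqrt n\le10\sqrt n/\eta$. This proves (A.2).

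Any $u\in F_J$ gives a point of $A_0$ whose image has norm at most $6\eta^{J-1}\sqrt n\le6/\sqrt n$. The failure probability is at most $e^{-\eta^2n/2}+10Je^{-n/2}\le16e^{-\eta^2n/2}$. □

**Proof of Theorem 3.2.** We use conditional rejection probabilities, a device familiar from anytime-valid testing (Ramdas et al. 2020). Fix the first $k$ observations. Let $\phi_{k,n}(X,\mu)$ be the probability of $\{\Lambda\le k+n\}$ when the next $n$ covariates are the rows of $X$ and the responses have law $N(\mu,I_n)$. The total variation bound for normal laws gives

$$|\phi_{k,n}(X,\mu)-\phi_{k,n}(X,\mu')|\le\|\mu-\mu'\|/2.\tag{A.3}$$

With respect to standard Gaussian $X$, define

$$V_k(b)=\sup_{n\ge1}\operatorname*{ess\,sup}_X\phi_{k,n}(X,Xb)=\sup_{n,l\in\mathbb N}\{E_X\phi_{k,n}(X,Xb)^l\}^{1/l}.$$

The second expression shows joint measurability and lower semicontinuity in $b$.

(i) Fix $\beta\in T$, a design, a stopping time $\tau$, and $\zeta>0$. Form a new design that follows the old one until $\tau$. At that time, choose the smallest $n$ for which $\{X:\phi_{\tau,n}(X,X\beta)>V_\tau(\beta)-\zeta\}$ has positive measure. Draw $X$ from the Gaussian law conditioned on this set, and use its rows as the next covariates. The resulting law belongs to $H_0$, so

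$$\alpha\ge E[\{V_\tau(\beta)-\zeta\}1\{\tau<\infty\}].$$

Let $\zeta\downarrow0$. The choices $\tau=k$ and $\tau=\inf\{k:V_k(\beta)>\gamma\}$ give the two assertions.

(ii) Condition on $\mathcal F_\nu$ and apply Lemma A.1 to $\{C_\nu^\gamma\cap B(z,r)\}-(\beta+\delta)$. Each of the finitely many resulting points $b\in C_\nu^\gamma$ satisfies $\phi_{\nu,n}(X,Xb)\le\gamma$ almost surely. Except with probability $16e^{-\eta^2n/2}$, one of them has $\|Xb-X(\beta+\delta)\|\le6r/\sqrt n$. Apply (A.3) and integrate over $X$. □

**Lemma A.2.** *The sets $C_k^0$ form a confidence sequence of level $1-\alpha/4$. Under A1–A3 and $H_1$, put $\bar r=\max\{r_\nu,\sqrt{\log\nu/\nu}\}$. Then $C_\nu^0\subset B(\beta,C\bar r)$ with probability tending to one, uniformly in $\beta\in T$.*

*Proof.* For every design, $\exp[\{\mathrm{RSS}_k(\beta)-\mathrm{RSS}_k(b')\}/2]$ is a likelihood ratio martingale under $H_0$. Ville's inequality and $\sum_{l\in\mathbb Z}(1+l^2)^{-1}<4$ give the coverage.

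Let $C_0$ be a large absolute constant. Consider $s=2^l\in[C_0\bar r,e^\nu]$ and $U=(T-\beta)\cap B(0,16s)$. Since $f(r)/r$ is nonincreasing, $w(U)\le16s\sqrt\nu\,r_\nu$. Put $t=\sqrt\nu\min(s,1)/C_0$. For large $\nu$,

$$w(U)+16st\le32s\sqrt\nu\min(s,1)/C_0.$$

Let $X$ and $\varepsilon$ refer to the first $\nu$ observations, and work on the event $\|\varepsilon\|\le2\sqrt\nu$. Apply (G3) to $X$, and apply (G1) to the standard Gaussian vectors $\pm X^\top\varepsilon/\|\varepsilon\|$. Except with probability $4e^{-t^2/2}$,

$$\big|\|Xu\|-\sqrt\nu\|u\|\big|\le s\sqrt\nu,\qquad|\varepsilon^\top Xu|\le\nu s^2\qquad(u\in U).\tag{A.4}$$

The exceptional probabilities sum to $o(1)$. Indeed, the successive scales below one have $t^2\ge4^i\log\nu$, $i\ge0$, and the $O(\nu)$ other scales have $t^2=\nu/C_0^2$.

Suppose that $b\in T$ and $\|b-\beta\|\ge16C_0\bar r$. Choose $s=2^l$ with $8s\le\|b-\beta\|<16s$, and choose $b'\in\mathcal N_l$ within distance $s$ of $\beta$. Then $\|b-b'\|<17s$, and (A.4) gives

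$$\mathrm{RSS}_\nu(b)-\mathrm{RSS}_\nu(b')\ge(49-2)\nu s^2-(4+2)\nu s^2=41\nu s^2.$$

By (G4), $\log M_l\le C\nu r_\nu^2$. Since $|l|=O(\nu)$, the right side of (4.1) is at most $C\nu\bar r^2$ for large $\nu$. Hence $b\notin C_\nu^0$ if $C_0$ is large enough. □

**Lemma A.3.** *Let $A\subset T\cap B(z,r)$ be closed, with $r\log\nu\to0$. Draw $\beta$ from a prior on $A$ and generate data from (3.2). Suppose that $W\to\infty$, $W\le\sqrt\nu$, and*

$$P\{\beta\in\mathcal C,\ w(\mathcal C\cap A)<W\}\to0\tag{A.5}$$

*for every sequence of closed $\mathcal F_\nu$-measurable sets $\mathcal C$. Fix $0<\eta<1$. If $\|\delta\|=\rho$ and $n\le(1-\eta)W^2/\rho^2$, then every valid $\Lambda$ satisfies $P(\Lambda\le\nu+n)\le\alpha+o(1)$.*

*Proof.* We may take the largest permitted $n$, so that $n\to\infty$ and $r\log n\to0$. Fix an integer $l$ and apply (A.5) to $C_\nu^\gamma$ for $\gamma=1/l,2/l,\ldots,1$. With probability tending to one, the smallest such $\gamma\ge V_\nu(\beta)$ has $w(C_\nu^\gamma\cap A)\ge W$. Since $\|\beta+\delta-z\|\le\rho+r$, condition (3.6) then holds with a sufficiently small fixed value of its parameter $\eta$. The conditional alarm probability, given $\beta$ and $\mathcal F_\nu$, is thus at most $V_\nu(\beta)+1/l+o(1)$. Take expectations, use Theorem 3.2(i), and let $l\to\infty$. □

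**Proof of Theorem 4.1.** On the event in Lemma A.2,

$$w(C_\nu^0)\le f(C\bar r)\le C\sqrt\nu\,\bar r^2,\qquad\nu\bar r^4\le\nu r_\nu^4+o(1).$$

If $C_\nu^0$ is nonempty, its diameter and $\|\hat\beta_\nu-\beta\|$ are $o(1)$. Theorem 3.1, with $\rho/2$ in place of $\rho$ and $\eta=1/2$, gives the upper bound.

For the lower bound, put $r=r_\nu/4$. Since $f(r)\ge f(r_\nu)/4$, there is $z\in T$ for which $A=T\cap B(z,r)$ has $w(A)\ge\sqrt\nu\,r_\nu^2/4-1$. Draw $g\sim N(0,I_p)$ and let $\beta$ be a measurable maximizer of $g^\top(b-z)$ over $A$. This defines the prior.

Let $P$ be the joint law of $g$ and the first $\nu$ observations. Let $P^\circ$ be the law under which these observations have coefficient $z$ and are independent of $g$. For $r\le1/2$,

$$E^\circ(dP/dP^\circ)^2=E(1-2\|\beta-z\|^2)^{-\nu/2}\le e^{2\nu r^2}.$$

For a set $\mathcal C$ as in Lemma A.3 and $t=2\sqrt\nu\,r+1/r$, consider the event

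$$\Omega=\Big\{\sup_{b\in\mathcal C\cap A}g^\top(b-z)>w(\mathcal C\cap A)+rt\Big\}.$$

By (G1), $P^\circ(\Omega)\le e^{-t^2/2}$. The Cauchy–Schwarz inequality gives $P(\Omega)\le e^{\nu r^2-t^2/4}\le e^{-\sqrt\nu}$. Also, $g^\top(\beta-z)\ge w(A)-1$ with probability tending to one. Outside these exceptional events, $\beta\in\mathcal C$ implies

$$w(\mathcal C\cap A)\ge w(A)-2\sqrt\nu\,r^2-2\ge\sqrt\nu\,r_\nu^2/8-3.$$

Lemma A.3 with $\eta=1/100$ completes the proof. □

The last lemma uses the truncated second moment method; compare Ingster, Tsybakov, and Verzelen (2010) and Reeves, Xu, and Zadik (2019). We need it uniformly over a family of priors.

**Lemma A.4.** *Let $S$ be a random set of $q$ coordinates with $P(J\subset S)\le N^{-|J|}$ for every $J$. Let $X$ be an independent $\nu\times p$ standard Gaussian matrix, and let $Y=\sqrt{a/q}\,X1_S+\varepsilon$. Let $Q$ be the law under which $Y\sim N(0,(1+a)I_\nu)$ is independent of $X$. Suppose that $N\to\infty$, $\log q=o(\log N)$, and $\nu a\le2(1-\eta)q\log N$ for a fixed $\eta\in(0,1)$. Then the total variation distance between the law of $(X,Y)$ and $Q$ tends to zero, uniformly over such laws of $S$.*

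*Proof.* For $|J|\le q$, let $\ell_J$ be the density of $N(\sqrt{a/q}\,X1_J,(1+a-a|J|/q)I_\nu)$ at $Y$, divided by that of $N(0,(1+a)I_\nu)$. The likelihood ratio with respect to $Q$ is $E_S\ell_S$. For $J\subset S$, integrating $\ell_S$ over the columns in $S\setminus J$ gives $\ell_J$. Put

$$\Omega_S=\{\ell_J\le N^{(1-\eta/2)|J|}\text{ for all }J\subset S\}.$$

Suppose that the true support is $S\supset J$, and let $\theta=a|J|/\{q(1+a)\}$. Then $\log\ell_J$ is a sum of $\nu$ independent terms $-\frac12\log(1-\theta)+(y^2-e^2)/2$, where $y$ and $e$ are standard normal with correlation $\sqrt{1-\theta}$. The variable $(y-e)(y+e)/2$ is $\sqrt\theta$ times a product of two independent standard normals. Since $\theta/(1-\theta)\le a|J|/q$, for $0<\lambda\le1$ we obtain

$$E\ell_J^\lambda=(1-\theta)^{-\lambda\nu/2}(1-\lambda^2\theta)^{-\nu/2}\le N^{\lambda(1+\lambda)(1-\eta)|J|}.$$

Take $\lambda=\eta/2$. Markov's inequality and a union bound give

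$$P(\Omega_S^c\mid S)\le(1+N^{-\eta^3/4})^q-1\to0.$$

Thus $\tilde\ell=E_S(\ell_S1_{\Omega_S})$ has $Q$-mean $1-o(1)$ and differs from the likelihood ratio by $o(1)$ in $L^1(Q)$.

For two supports $S$ and $S'$, integration over the columns in $S'\setminus S$ gives

$$E_Q(\ell_S1_{\Omega_S}\ell_{S'})=E_Q(\ell_S1_{\Omega_S}\ell_{S\cap S'})\le N^{(1-\eta/2)|S\cap S'|}.$$

Averaging over independent $S$ and $S'$,

$$E_Q\tilde\ell^2\le E_S\sum_{J\subset S}N^{-|J|}N^{(1-\eta/2)|J|}=(1+N^{-\eta/2})^q\to1.$$

Therefore $\tilde\ell\to1$ in $L^2(Q)$, which proves the lemma. □

**Proof of Theorem 4.2.** *Validity.* Fix $S\supset\operatorname{supp}(\beta)$ with $|S|=q$, and put $\xi=X_S^\top\varepsilon$ at time $k$. For every design, $\exp(\theta^\top\xi-\theta^\top G_S\theta/2)$ has mean one. Mix over $\theta\sim N(0,\lambda_k^{-1}I_q)$, as in Abbasi-Yadkori, Pál, and Szepesvári (2011), and apply Markov's inequality. Except with probability $\alpha/(8k^2)$,

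$$\xi^\top(\lambda_kI+G_S)^{-1}\xi\le\log\det(I+G_S/\lambda_k)+2\log(8k^2/\alpha).$$

This implies (4.2) for $b=\beta$. Summing over $k$ and using Lemma A.2 shows that $(C_k^1)$ has level $1-\alpha/2$.

*Upper bounds.* The statements in this part hold with probability tending to one, uniformly in $\beta$. In both cases $f(r)\le Cr\sqrt d$, so A2 and A3 hold and $C_\nu^1\subset B(\beta,C\sqrt{d/\nu})$. Because $d^2/\nu\gg\log\nu$, Theorem 3.1 reduces the upper bounds to

$$w(C_\nu^1)\le(1+o(1))\,d/\sqrt\nu.\tag{A.6}$$

By (G3), all eigenvalues of all the matrices $G_S$ are $(1+o(1))\nu$. Let $\tilde\beta_S$ be the least squares estimator supported on $S$. If $b$ and $S$ satisfy (4.2), then

$$\|b-\tilde\beta_S\|^2\le\{(1+o(1))q+O(\log^2\nu)\}/\nu.\tag{A.7}$$

In case (a), this places $C_\nu^1$ in a ball of radius $(1+o(1))\sqrt{q/\nu}$, which proves (A.6).

In case (b), $q=o(d)$, so the right side of (A.7) is $o(d/\nu)$. Let $\beta_S$ and $\beta_{S^c}$ be the restrictions of $\beta$. The vector $\varepsilon+X\beta_{S^c}$ is independent of $X_S$, so

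$$\|X(\tilde\beta_S-\beta_S)\|^2=(1+\|\beta_{S^c}\|^2)Q_S,\qquad Q_S\sim\chi_q^2.$$

If $b\in C_\nu^1$ corresponds to $S$, then $\|\beta_{S^c}\|\le\|b-\beta\|\le C\sqrt{d/\nu}$. For an independent standard Gaussian vector $g$, put $Z=\max_{|S|=q}(\|g_S\|^2+Q_S)$. Since $\|g_S\|\sqrt{Q_S}\le Z/2$,

$$g^\top(b-\beta)\le(1+o(1))\frac{Z}{2\sqrt\nu}+o(1)\sqrt{\frac{Zd}{\nu}}+C\|g_{\operatorname{supp}(\beta)}\|\sqrt{\frac d\nu},\tag{A.8}$$

where the $o(1)$ terms do not depend on $g$ or $b$.

For fixed $0<\theta<1/2$, we have $Ee^{\theta Z}\le e^d(1-2\theta)^{-q}$. By the inequalities of Markov and Jensen, with probability at least $1-1/\nu$ over the data,

$$\theta E_gZ\le d-q\log(1-2\theta)+\log\nu=(1+o(1))d.$$

Letting $\theta\uparrow1/2$ gives $E_gZ\le(2+o(1))d$. Taking the supremum over $b$ and the expectation over $g$ in (A.8) proves (A.6).

*Lower bound in (a).* We use a volume argument in the spirit of Stein (1962). Fix $0<\eta<1/10$. Let $\beta$ be uniform on $A=B(0,r)$, where $r=2\eta^{-1}\sqrt{q/\nu}$, and let $\tilde\beta$ be the least squares estimator at time $\nu$. With probability tending to one, the eigenvalues of $X^\top X$ lie in $[(1-\eta)\nu,(1+\eta)\nu]$ and

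$$(1-\eta)q\le\|X(\tilde\beta-\beta)\|^2\le2q.$$

On this event, $\|\tilde\beta\|\le(1+\eta)r$.

Condition on $X$ and the least squares residuals. A set $\mathcal C$ as in Lemma A.3 is then a function of $\tilde\beta$. On the event above, the joint density of $(\beta,\tilde\beta)$ is at most

$$\operatorname{vol}(A)^{-1}\{(1+\eta)\nu/(2\pi)\}^{q/2}e^{-(1-\eta)q/2}.$$

Let $v$ be the volume of a ball of radius $\{(1-5\eta)q/\nu\}^{1/2}$, so that $v\le\{2\pi e(1-5\eta)/\nu\}^{q/2}$. Integrating first over $\beta$ and then over $\tilde\beta$ gives

$$P\{\beta\in\mathcal C,\ \operatorname{vol}(\mathcal C\cap A)\le v\}\le\{(1+\eta)^3(1-5\eta)e^\eta\}^{q/2}+o(1)\le e^{-\eta q/2}+o(1).$$

By Urysohn's inequality, (A.5) holds with $W=(1-o(1))\sqrt{1-5\eta}\,q/\sqrt\nu$. Apply Lemma A.3 and let $\eta\downarrow0$.

*Lower bound in (b).* Suppose only that $\Lambda$ is valid for nonrandom designs. Fix $0<\eta<1/2$ and put

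$$N=\big\lfloor\sqrt{(p-1)/q}\big\rfloor,\qquad a=\frac{2(1-\eta)q\log N}{\nu},\qquad n=\Big\lfloor\frac{(1-2\eta)d^2}{\nu\rho^2}\Big\rfloor.$$

Then $q\log N=(1/2+o(1))d$, $\log q=o(\log N)$, and $\sqrt a\log n\to0$. Let $b_1=\rho e_p$, where $e_p$ is the last coordinate vector.

Arrange $qN^2$ of the other coordinates in $q$ blocks, each containing $N$ groups of $N$ coordinates. Let $U$ consist of the vectors with exactly one nonzero entry, equal to $\sqrt{a/q}$, in each block and none elsewhere. For large $\nu$, $U\subset T$. For a choice $\omega$ of one group in each block, let $U_\omega$ contain the members of $U$ supported in those groups. The expected maximum of $N$ standard normals is $(1+o(1))\sqrt{2\log N}$, so

$$w(U_\omega)=(1+o(1))\sqrt{2aq\log N}=(1+o(1))\sqrt{1-\eta}\,d/\sqrt\nu.$$

Let $X$ and $X'$ be independent standard Gaussian matrices containing the first $\nu$ and the next $n$ covariates. Draw $\omega$ uniformly and independently, and let $u$ minimize $\|X'(u-b_1)\|$ over $U_\omega$. Apply Lemma A.1 to $U_\omega-b_1\subset B(-b_1,\sqrt a)$, with a sufficiently small fixed value of its parameter $\eta$. It gives

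$$\|X'(u-b_1)\|\to0\quad\text{in probability}.\tag{A.9}$$

Consider three laws for the first $\nu+n$ observations, all with covariates $(X,X')$.

- Under $P_0$, the coefficient is $u$ throughout.
- Under $P_1$, the prechange coefficient is uniform on $U$ and independent of the covariates, and the postchange coefficient is $b_1$.
- Under $P_*$, the first $\nu$ responses are independent $N(0,1+a)$ variables, independent of the covariates, and the later responses have coefficient $b_1$.

Given $(X,X',\omega)$, the law $P_0$ is a null law with a nonrandom design. Hence $P_0(\Lambda\le\nu+n)\le\alpha$. The law $P_1$ is a mixture of laws $P_{\beta,\delta}$ with $\|\delta\|\ge\rho$. By Lemma A.4, it is within $o(1)$ of $P_*$ in total variation.

By (A.9), replacing the mean $X'u$ by $X'b_1$ changes $P_0$ by $o(1)$ in total variation. After this replacement, condition on $X'$. The later responses are independent of the first $\nu$ observations, and $u$ is independent of $X$. Moreover,

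$$P(J\subset\operatorname{supp}(u)\mid X')\le N^{-|J|},$$

because the coordinates in $J$ must lie in distinct blocks and $\omega$ must select each of their groups. Lemma A.4, applied conditionally, shows that $P_0$ is also within $o(1)$ of $P_*$.

Therefore $P_1(\Lambda\le\nu+n)\le\alpha+o(1)$. Since $\eta$ is arbitrary and $D^{\rm fix}\le D$, the theorem follows. □
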